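# THE FACTOR-TWO THRESHOLD FOR MULTILAYER CORRELATION CLUSTERING WITH PROBABILITY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Universal rounding converts a fractional clustering into one partition that is good under every choice of probability weights. Factor 2.030 was recently obtained for the cluster LP, and factor two was left open. We prove that factor two is impossible for this relaxation: an explicit cover on 50 vertices has no such rounding, and the worst-layer integrality gap strictly exceeds two. Nevertheless, two is a computational threshold. When the layers range over a polytope, approximating the worst-layer optimum within $2-\varepsilon$ is NP-hard, even with two clusters. Conversely, any single-layer $\alpha$-approximation yields an $(\alpha+1+\varepsilon)$-approximation, improving the known $\alpha+2$ transfer. The threshold is therefore exactly two for every fixed bound $k\ge2$ on the number of clusters. Without such a bound it lies in $[2,2.030]$.

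## 1 INTRODUCTION

Correlation clustering groups objects so as to contradict as little pairwise evidence as possible (Bansal et al., 2004). In the multilayer version, several sources supply the evidence, and one partition must serve them all (Miyauchi et al., 2026). We consider probability weights, under which the costs of joining and separating a pair add up to one, and we minimize the cost in the worst layer.

Anonymous (2027) proved a strong guarantee for this model. Every solution of the cluster LP can be rounded to a partition that costs at most 2.030 times the fractional solution in *every possible* layer. Two vertices at distance $1/2$ rule out any factor below two, and that work asks whether two is attainable.

Such a guarantee does not depend on how many layers there are. It therefore applies when layers are described by linear constraints, such as confidence intervals with shared error budgets. This raises a second question: is a loss of two caused by the relaxation, or must every efficient algorithm incur it?

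**The obstacle: pairs near one half.** A pair at distance $1/2$ has fractional cost $1/2$ in every layer, and some layer charges one for whichever decision is made. At factor two, such pairs leave no slack. Whether a nearly half-integral solution can be rounded is decided by its small deviations from one half.

**Our results.** We answer the rounding question negatively. On an explicit cover, every partition loses more than $2.0001$ in some layer. The worst-layer integrality gap also exceeds two (Theorem 1). Thus no improved rounding or analysis can bring the constant 2.030 down to two.

For polytopes of layers, we prove that factor $2-\varepsilon$ is NP-hard (Theorem 2). We also convert any single-layer $\alpha$-approximation into an $(\alpha+1+\varepsilon)$-approximation (Theorem 3). These bounds meet when the number of clusters is bounded. For an unrestricted number, they show that 2.030 is within 1.5% of the best polynomial-time ratio (Corollary 4). We do not close this remaining interval.

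**Technical approach.** The counterexample attaches a large block to a path of four small blocks. Slight biases toward the large block force a good partition to cut the middle of the path, which the cover prefers to join. For hardness, we construct a polytope that either projects onto an entire cube or lies almost on one side of a hyperplane through its center. For the algorithm, we run the single-layer routine on an auxiliary objective. Its answer either rounds the current point universally or yields a violated valid inequality.

### 1.1 Related work

**Single-layer and multilayer approximation.** Cao et al. (2025) introduced the cluster LP. Azizeddin & Kipouridis (2026) determine its single-layer gap to be $4/3$ and improve on that ratio by semidefinite programming. Nearly half-integral solutions are critical in their analysis too. For a fixed number of clusters, Giotis & Guruswami (2006) give an approximation scheme. The $\alpha+2$ transfer of Miyauchi et al. (2026) uses only the triangle inequality, so it extends to the setting of Table 1.

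Table 1: Worst-layer approximation over a polytope of layers.

| Partitions | From earlier methods | Upper bound here | NP-hard |
|---|---|---|---|
| Any family with single-layer ratio $\alpha$ | $\alpha+2$ | $\alpha+1+\varepsilon$ | n/a |
| At most $k$ parts, fixed $k\ge2$ | $3+\varepsilon$ | $2+\varepsilon$ | $2-\varepsilon$ |
| Unrestricted | $2.030+\varepsilon$ | same | $2-\varepsilon$ |

**Simultaneous guarantees.** Optimization against a polytope of costs is a standard robust model (Buchheim & Kurtz, 2018). The representation matters: the closest-string problem has an approximation scheme when its strings are listed (Li et al., 2002). Our hardness theorem makes no claim about listed layers.

**Rounding and hardness ingredients.** We use the excess identity of Anonymous (2027) within round-or-cut, a method applied to clustering by Cohen-Addad et al. (2023). A large block that selects a subset of small vertices appears in reductions for cluster deletion (Cao & Xu, 2026). Our polytope combines Label Cover with the standard list-size bound for the Hadamard code. The closest earlier hardness results we know concern norm maximization over polytopes (Brieden, 2002).

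## 2 PRELIMINARIES AND MAIN RESULTS

### 2.1 Model and notation

**Costs.** Let $|V|=n$, $\mathcal E=\binom V2$, and $m=|\mathcal E|$. A layer is a vector $a\in[0,1]^{\mathcal E}$. For $x\in[0,1]^{\mathcal E}$, put

$$D_a(x)=\sum_{e}d_{a_e}(x_e),\qquad d_a(t)=a+(1-2a)t.$$

We identify a partition $C$ with its separation vector $c\in\{0,1\}^{\mathcal E}$, so $D_a(C)=\|a-c\|_1$. The function $D_a(x)$ is 1-Lipschitz in the $\ell_1$ norm in each argument. A partition is a *universal $\rho$-rounding* of $x$ if $D_a(C)\le\rho D_a(x)$ for all layers $a$.

**Covers.** A cover gives weights $z_S\ge0$ to nonempty sets, with $\sum_{S\ni u}z_S=1$ for each vertex. Its distances are $x_{uv}=1-\sum_{S\supseteq\{u,v\}}z_S$. Every distribution over partitions gives a cover.

**Polytopes of layers.** Let $\mathcal U\subseteq[0,1]^{\mathcal E}$ be a nonempty polytope given by rational linear constraints, possibly with auxiliary variables. Define

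$$\Phi(x)=\max_{a\in\mathcal U}D_a(x),\qquad \mathrm{OPT}=\min_{C\in\mathcal F}\Phi(C),$$

where $\mathcal F$ is the family of allowed partitions. A linear program evaluates $\Phi$. A list of layers is the special case in which $\mathcal U$ is its convex hull.

### 2.2 Main results

The first theorem concerns the cluster LP. The next two concern arbitrary algorithms.

**Theorem 1 (Factor two fails for covers).** *(a) There is a rational cover on 50 vertices such that every partition $C$ has a layer $a\in\{0,1\}^{\mathcal E}$ with $D_a(C)>2.0001\,D_a(x)$.*

*(b) There are a finite list of layers and a cover such that $\Phi(C)>2\Phi(x)$ for every partition $C$.*

**Theorem 2 (Hardness).** *For every $\varepsilon>0$, approximating $\mathrm{OPT}$ within $2-\varepsilon$ is NP-hard. This holds for unrestricted partitions and for partitions into at most $k$ parts, for every $k\ge2$. Auxiliary variables are not needed.*

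**Theorem 3 (From one layer to a polytope).** *Fix a rational $\alpha\ge1$ and a nonempty $\mathcal F\subseteq\{0,1\}^{\mathcal E}$. Suppose an oracle, given any rational layer $b$, returns $C\in\mathcal F$ with $D_b(C)\le\alpha\min_{C'\in\mathcal F}D_b(C')$. Then one can find $C\in\mathcal F$ with*

$$\Phi(C)\le(\alpha+1+\varepsilon)\,\mathrm{OPT},$$

*with running time and number of oracle calls polynomial in the input length and $1/\varepsilon$.*

**Corollary 4 (Approximation threshold).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For partitions into at most $k$ parts, with $k\ge2$ fixed, the infimum of the ratios achievable in randomized polynomial time is exactly $2$. For unrestricted partitions it lies in $[2,2.030]$.*

Sections 3, 4, and 5 prove the three theorems in order. Only the upper bound 2.030, which we cite, rests on a computer-assisted proof. Although covers miss factor two, they are strictly more useful than metrics.

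**Proposition 5 (Metrics).** *For every $\rho<17/8$, some metric with values in $[0,1]$ has no universal $\rho$-rounding.*

*Proof.* Take five groups of $N$ vertices, with distance $15/17$ within groups and $15/34$ between them. Consider the pair excess $\max_a\{d_a(c)-\frac{17}{8}d_a(x)\}$. Within a group it is $-1/4$ for a cut pair and $3/4$ for a joined pair. Between groups the values are $1/16$ and $-3/16$.

The singleton partition has total excess $5N/8$. Forming a cluster with $n_i$ vertices from group $i$ adds

$$\sum_i\binom{n_i}{2}-\frac14\sum_{i<j}n_in_j\ge-\frac12\sum_i n_i,$$

since $\sum_{i<j}n_in_j\le2\sum_i n_i^2$. Every partition thus has excess at least $-15N/8$. Replacing $17/8$ by $\rho$ adds at least $\frac2{17}(\frac{17}8-\rho)$ per pair, making the total positive for large $N$. □

## 3 A COVER WITH NO FACTOR-TWO ROUNDING

We divide the pairs into *middle* pairs, whose distances are near $1/2$, and *extreme* pairs, whose distances are near $0$ or $1$. Let $N$ count the middle pairs, and write $s_e=1-2x_e$.

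For a partition $C$, let $\sigma_e=1$ if $e$ is joined and $\sigma_e=-1$ otherwise. An extreme pair is *violated* if $c_e$ differs from the integer nearest to $x_e$. Let $\nu(C)$ count these violations.

The *opposing layer* of $C$ sets $a_e=1-c_e$ on middle pairs. On extreme pairs it sets $a_e$ to the integer nearest to $x_e$. A middle pair then has fractional cost $(1+\sigma_es_e)/2$, so

$$D_a(C)=N+\nu(C),\qquad 2D_a(x)=N+\Gamma(C),\tag{1}$$

where

$$\Gamma(C)=\sum_{e\text{ middle}}\sigma_es_e+2\sum_{e\text{ extreme}}\min\{x_e,1-x_e\}.$$

### 3.1 A large block and a path

Let $V$ consist of blocks $Z,P_1,P_2,P_3,P_4$ of sizes $44,1,2,2,1$. For rational $0<t\le1/1000$, use the weights in Table 2.

Table 2: The cover. Each listed set receives the displayed weight.

| Sets | Weight |
|---|---|
| $Z\cup P_1\cup P_2$ and $Z\cup P_3\cup P_4$ | $1/2-8t$ |
| $Z\cup P_2\cup P_3$ | $6t$ |
| $Z\cup P_1\cup P_4$ | $15t/2$ |
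| $V$ | $5t/2$ |
| $P_2\cup P_3$ | $1/2-t/2$ |
| $P_1$ and $P_4$ | $1/2-2t$ |

Each vertex has total weight one. Pairs inside a block have distance zero. The four pairs in $P_1\times P_3$ and $P_2\times P_4$ have distance $1-5t/2$, and the pair in $P_1\times P_4$ has distance $1-10t$. These are the extreme pairs, and they contribute $40t$ to $\Gamma$. Table 3 lists the $N=272$ middle pairs.

Table 3: The middle pairs. Entries refer to one pair of blocks.

| Blocks | Pairs | $s_e$ | Sum of $s_e$ |
|---|---|---|---|
| $Z,P_1$ or $Z,P_4$ | 44 | $4t$ | $176t$ |
| $Z,P_2$ or $Z,P_3$ | 88 | $t$ | $88t$ |
| $P_1,P_2$ or $P_3,P_4$ | 2 | $-11t$ | $-22t$ |
| $P_2,P_3$ | 4 | $16t$ | $64t$ |

**Lemma 6.** *Every partition has $\Gamma(C)\le676t$. If $\nu(C)=0$, then $\Gamma(C)\le-24t$.*

*Proof.* The sum of $|s_e|$ is $528t$ over middle pairs meeting $Z$, and $108t$ over the other middle pairs. Adding $40t$ gives the first bound.

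If there are no violations, every block is intact. The cluster of $Z$ contains no $P_i$, one $P_i$, or two consecutive ones.

Suppose it contains $P_1$ and $P_2$. The pairs meeting $Z$ then contribute zero. The pairs $P_2\times P_3$ are cut and contribute $-64t$. The pairs $P_1\times P_2$ contribute $-22t$, and $P_3\times P_4$ contributes at most $22t$. Hence $\Gamma\le-64t+40t=-24t$. The case of $P_3$ and $P_4$ is symmetric.

In every other case, the joined middle pairs meeting $Z$ have total $s_e$ at most $176t$. Therefore

$$\Gamma\le(2\cdot176-528+108+40)t=-28t.\qquad\square$$

*Proof of Theorem 1(a).* Take $t=1/1000$ and use the opposing layer. If $\nu(C)=0$, then (1) gives a ratio of at least $544/271.976>2.0001$. Otherwise the ratio is at least $546/272.676>2.002$. □

### 3.2 One fractional budget for all layers

Part (a) does not itself give an integrality gap, because the opposing layers have different fractional costs. We add a component on which an expensive layer can be made cheaper.

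*Proof of Theorem 1(b).* Let $W$ have $q$ vertices, and put $p=\binom q2$ and $g=\lfloor p/31\rfloor$. For large $q$, there are signs $\xi_e\in\{-1,1\}$ on its pairs such that

$$\Big|\sum_e\xi_e\sigma_e\Big|\le g\quad\text{for every partition of }W.\tag{2}$$

Indeed, by Hoeffding's inequality, random signs fail with probability at most $2q^q\exp(-g^2/(2p))<1$.

Set $t=1/(1000p)$ and color $W$ with two colors as follows. For each pair $e$, with probability $350t$, use a uniform coloring conditioned on $\sigma_e=\xi_e$. With the remaining probability, use an unconditioned uniform coloring. Conditioning on one pair leaves every other pair unbiased. The color classes therefore give a cover with $s_e=350t\,\xi_e$. All its pairs are middle pairs.

Take the disjoint union of this cover and $M=15g$ copies of Table 2. Pairs between components are extreme, with distance one. Let $N$ now count all middle pairs in the union.

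Fix a partition $C$, and let $j$ count the copies containing a violation. Then $j\le\min\{M,\nu(C)\}$. Lemma 6 and (2) give

$$\Gamma(C)\le-24tM+700tj+350tg=700tj-10tg.$$

By (2), at least $(p-g)/2\ge M$ pairs of $W$ have $\sigma_e=\xi_e$. Choose $j$ of them and flip their entries in the opposing layer. Each flip lowers $D_a(C)$ by one and $2D_a(x)$ by $700t$. The resulting layer satisfies

$$D_a(C)\ge N,\qquad 2D_a(x)\le N-10tg.$$

List one such layer for every partition. Then $\Phi(C)\ge N>2\Phi(x)$ for all $C$. □

## 4 HARDNESS BELOW TWO

A Label Cover instance consists of a bipartite graph $(A,B,F)$, regular on $A$, and maps $\pi_{uw}:[q]\to[q]$ for $uw\in F$. A labeling $\ell$ satisfies $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. For every $\delta>0$, there is a constant $q$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\delta$ fraction of the edges (Arora et al., 1998; Raz, 1998).

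### 4.1 A polytope that hides a direction

Fix a rational $0<\eta\le1/2$ and take $\delta=\eta^3$. Choose distinct characters $\chi_1,\dots,\chi_q$ of $\{0,1\}^q$. These are orthonormal functions with values in $\{-1,1\}$. Let $I=A\times\{0,1\}^q$ and $r=|I|$. For $h\in[-1,1]^I$, define

$$\widehat h_u(i)=\mathbb E_y\,h(u,y)\chi_i(y).$$

Let $Q$ consist of the triples $(h,\theta,\varphi)$, with all entries of $\theta$ and $\varphi$ in $[0,1]$, that satisfy

$$
\begin{aligned}
\widehat h_u(i)&\le\eta+\theta_{uw,\pi_{uw}(i)} &&(uw\in F,\ i\in[q]),\\
\mathbb E_{u\sim w}\,\theta_{uw,j}&\le\varphi_w &&(w\in B,\ j\in[q]),\\
\mathbb E_{uw\in F}\,\varphi_w&\le\eta.
\end{aligned}\tag{3}
$$

Here $\mathbb E_{u\sim w}$ averages over the edges at $w$, and isolated vertices are discarded. The system is linear, has polynomial size, and is satisfied by zero.

**Lemma 7.** *If the instance is satisfiable, some $\sigma^*\in\{-1,1\}^I$ has $\langle h,\sigma^*\rangle\le2\eta r$ throughout $Q$. If its value is at most $\eta^3$, every $h\in[-1,1]^I$ extends to a point of $Q$.*

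*Proof.* Given a satisfying labeling $\ell$, set $\sigma^*(u,y)=\chi_{\ell(u)}(y)$. Regularity on $A$ and (3) give

$$\frac{\langle h,\sigma^*\rangle}{r}=\mathbb E_{uw}\widehat h_u(\ell(u))\le\eta+\mathbb E_{uw}\theta_{uw,\ell(w)}\le\eta+\mathbb E_{uw}\varphi_w\le2\eta.$$

For the second claim, fix $h$ and put $L_u=\{i:\widehat h_u(i)>\eta\}$. Parseval's identity gives $|L_u|\le\eta^{-2}$. Set

$$\theta_{uw,j}=\mathbf 1[j\in\pi_{uw}(L_u)],\qquad \varphi_w=\max_j\mathbb E_{u\sim w}\theta_{uw,j}.$$

The first two constraint families hold. Label each $w$ by a maximizing $j$. Label each $u$ uniformly from $L_u$, or arbitrarily if that list is empty. The expected satisfied fraction is at least $\eta^2\mathbb E_{uw}\varphi_w$. It is also at most $\eta^3$, which proves the last constraint. □

### 4.2 From signs to partitions

*Proof of Theorem 2.* Take a set $J$ with at least as many pairs as there are variables $\theta,\varphi$. Put $n_0=|I|+|J|$, and add a block $Z$ of $H=\lceil n_0^2/\eta\rceil\ge2r$ vertices. On $V=Z\cup I\cup J$, each point of $Q$ defines a layer:

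- Pairs inside $Z$ have weight $0$, and pairs in $Z\times J$ have weight $1$.
- For $z\in Z$ and $v\in I$, the weight is $a_{zv}=(1+h_v)/2$.
- Each variable of $\theta,\varphi$ is the weight of its own pair in $J$.
- All remaining weights are $0$.

These layers form a polytope described by linear constraints on $a$ alone. A pair $zv\in Z\times I$ costs $(1+h_v\sigma_{zv})/2$.

In the satisfiable case, use the cluster $Z\cup\{v\in I:\sigma_v^*=1\}$ and its complement. By Lemma 7, every layer charges at most

$$Hr(1/2+\eta)+n_0^2\le Hr(1/2+2\eta).$$

In the other case, consider any partition, with any number of parts. Choose a part containing the most vertices of $Z$, say $H-j$. Each vertex of $Z$ is separated from at least $j$ others, so pairs inside $Z$ cost at least $Hj/2\ge rj$.

Let $h_v=1$ for the vertices of $I$ in the chosen part, and $h_v=-1$ otherwise. Lemma 7 extends $h$ to a layer. This layer charges one for each pair between $I$ and the chosen $H-j$ vertices. Its total cost is at least $rj+(H-j)r=Hr$.

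The two cases differ by a factor of at least $2/(1+4\eta)$. Taking $\eta$ small proves the theorem. □

## 5 ROUNDING WITH A SINGLE-LAYER ALGORITHM

Put $\rho=\alpha+1$, and define

$$b(t)=\mathrm{clip}_{[0,1]}\Big(\rho t-\frac{\rho-1}2\Big),\qquad \kappa(t)=\min\Big\{\rho t,\ \rho(1-t),\ \frac{\rho-1}2\Big\}.$$

Lemma 4 of Anonymous (2027) states that, for $\rho\ge2$, $t\in[0,1]$, and $c\in\{0,1\}$,

$$\max_{a\in[0,1]}\{d_a(c)-\rho d_a(t)\}=d_{b(t)}(c)-\kappa(t).\tag{4}$$

It follows by evaluating the left side at $a=0$ and $a=1$. We show that $\kappa$ can pay for a factor-$\alpha$ loss on the auxiliary layer $b(x)=(b(x_e))_e$.

**Lemma 8.** *For all $a,x\in[0,1]^{\mathcal E}$ and $C\in\{0,1\}^{\mathcal E}$,*

$$D_a(C)-(\alpha+1)D_a(x)\le D_{b(x)}(C)-\alpha D_{b(x)}(x).$$

*Proof.* By (4), it suffices to show $\alpha d_{b(t)}(t)\le\kappa(t)$. By symmetry, assume $t\le1/2$. If $t\le\alpha/(2\rho)$, then $b(t)=0$, and the inequality reads $\alpha t\le\rho t$. Otherwise $\kappa(t)=\alpha/2$, while

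$$d_{b(t)}(t)=\tfrac12-2\rho\big(t-\tfrac12\big)^2\le\tfrac12.\qquad\square$$

With $\alpha=1$, the lemma shows that every convex combination of partitions has a universal 2-rounding: choose its best member for $b(x)$. The failure in Theorem 1 therefore comes from covers outside this convex hull.

### 5.1 Rounding or cutting

The following bound controls the number of oracle calls.

**Lemma 9.** *Let $K_1\supseteq\dots\supseteq K_T$ be nonempty closed convex subsets of $[0,1]^m$, with minimum Euclidean norm points $p_1,\dots,p_T$. Suppose each $K_{i+1}$ satisfies a linear inequality, with coefficients in $[-1,1]$, that $p_i$ violates by at least $\gamma$. Then $T\le1+m^2/\gamma^2$.*

*Proof.* We have $\|p_{i+1}-p_i\|_2\ge\gamma/\sqrt m$. Minimality gives $\langle p_i,p_{i+1}-p_i\rangle\ge0$. The squared norm thus grows by at least $\gamma^2/m$ per step, and it never exceeds $m$. □

**Parameters and easy instances.** Choose any rational $a^0\in\mathcal U$ and round its coordinates to the nearest integers. If $\mathrm{OPT}<1/2$, the result is the optimal solution, and the oracle returns it when given this rounded layer. We keep that answer as a candidate and henceforth assume $\mathrm{OPT}\ge1/2$. For rational $\varepsilon\in(0,1]$, set $\gamma=\varepsilon/(8\rho)$.

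**Algorithm 1** Round or cut at target $R$

1. Set $K=\{x\in[0,1]^{\mathcal E}:\Phi(x)\le R\}$.
2. If $K$ is empty, stop without output. Otherwise compute its minimum-norm point $x$.
3. Round each coordinate down to a multiple of $\gamma/m$, obtaining $\tilde x$.
4. Call the oracle on $b=b(\tilde x)$, obtaining $C$.
5. If $D_b(C)\le\alpha(D_b(\tilde x)+2\gamma)$, return $C$.
6. Intersect $K$ with $\{x':D_b(x')\ge D_b(C)/\alpha\}$ and go to Step 2.

*Proof of Theorem 3.* Run Algorithm 1 for every multiple $R$ of $\gamma$ in $[0,m+\gamma]$. Return the candidate with the smallest $\Phi$.

Since $\|x-\tilde x\|_1\le\gamma$, the point $x$ violates the inequality in Step 6 by at least $\gamma$. Lemma 9 bounds the number of iterations. By LP duality, $K$ is the projection of an explicit rational polyhedron. Its minimum-norm point is computable by convex quadratic programming (Kozlov et al., 1980). Step 3 keeps the bit length of every added constraint polynomial.

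Consider a target with $\mathrm{OPT}\le R\le\mathrm{OPT}+\gamma$. An optimal solution initially lies in $K$. It satisfies every added inequality by the oracle guarantee. The algorithm therefore returns some $C$. For every $a\in\mathcal U$, Lemma 8 gives

$$D_a(C)\le\rho D_a(\tilde x)+2\alpha\gamma\le\rho\,\mathrm{OPT}+4\rho\gamma\le(\rho+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

A randomized oracle can be used by repeating each call and retaining its cheapest answer.

### 5.2 The resulting thresholds

*Proof of Corollary 4.* Theorem 2 gives both lower bounds.

**At most $k$ parts.** For fixed $k$ and $\eta\in(0,1]$, Giotis & Guruswami (2006) give a randomized polynomial-time $(1+\eta)$-approximation on complete signed graphs. We extend it to a layer $b$ by the copying method of Chawla et al. (2015).

If rounding $b$ coordinatewise gives an allowed partition, that partition is optimal. Otherwise the optimum $\mathrm{opt}_b$ is at least $1/2$. Replace each vertex by $T$ copies, with positive pairs among them. Make each pair between copies of distinct vertices $u,v$ negative independently with probability $b_{uv}$.

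A partition of the copies induces a random partition of $V$ by choosing one copy of each vertex uniformly. This does not increase the number of parts. Averaged over the random signs, the disagreements between copies of distinct vertices equal $T^2$ times the expected $D_b$-cost of the induced partition.

By Hoeffding's inequality, the actual count is within $\eta T^2$ of this value for all partitions into at most $k$ parts, except with probability $2k^{nT}\exp(-2\eta^2T^2/m)$. A polynomial $T$ makes this probability small.

Run the signed algorithm and choose the copies by conditional expectations. The resulting cost is at most

$$(1+\eta)(\mathrm{opt}_b+\eta)+\eta\le(1+7\eta)\,\mathrm{opt}_b.$$

Theorem 3 now gives every ratio above two.

**Unrestricted partitions.** We use two earlier results. For fixed $\eta>0$, a randomized polynomial-time solver finds an explicit cover with $D_a(x)\le(1+\eta)\min_C D_a(C)$ (Abbasi et al., 2026; see Anonymous, 2027, Lemma 6). Every explicit rational cover has a polynomial-time universal 2.030-rounding (Anonymous, 2027, Theorem 1).

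It remains to construct one cover for all of $\mathcal U$. Handle $\mathrm{OPT}<1/2$ by rounding $a^0$, and guess $R\in[\mathrm{OPT},\mathrm{OPT}+\gamma]$ as before. Put $R'=(1+\eta)(R+\gamma)+2\gamma$ and start with $K=\mathcal U$.

Take the minimum-norm point $a$ of $K$, round it as in Step 3, and call the solver. The returned distances $x_i$ satisfy $D_a(x_i)\le R'-\gamma$. Intersect $K$ with $\{a':D_{a'}(x_i)\ge R'\}$ and repeat. By Lemma 9, $K$ becomes empty after polynomially many calls. Guesses exceeding this bound are discarded.

At that point, $\max_{a\in\mathcal U}\min_iD_a(x_i)<R'$. LP duality supplies a convex combination of the returned covers with $\Phi(\bar x)<R'$. Round this cover universally. Taking $\eta$ and $\gamma$ small gives every ratio above 2.030. □

## 6 CONCLUSION

Universal factor-two rounding holds on the convex hull of partitions and fails on the cluster LP. For polytopes of layers, two is also a barrier for all efficient algorithms, and it is the exact threshold when the number of clusters is bounded.

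The unrestricted threshold remains undetermined within $[2,2.030]$. Theorem 1(b) shows that an algorithm approaching two must compare its output with a stronger lower bound than the cluster LP. A natural next step is to add constraints requiring small vertex sets to carry distributions over whole partitions.

## REPRODUCIBILITY STATEMENT

All new proofs are given above. The arithmetic for Theorem 1 can be checked by hand from Tables 2 and 3.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-verified.
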